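\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ot}{\widetilde O}
\begin{document}
\title{\LARGE\bf Subquadratic Enumeration of Set Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\it Summary.} The number of partitions of an $n$-element set has $O(n\log n)$ digits, but the known methods for computing it, or for ranking the partitions without ready-made tables, take about $n^2$ bit operations or more. We give deterministic subquadratic methods for both problems. A Bell number, a Stirling number of the second kind or an Eulerian number is computed in $n^{5/3}(\log n)^{O(1)}$ bit operations. Set partitions, with or without a prescribed number of blocks, are ranked and unranked in $n^{11/6}(\log n)^{O(1)}$ bit operations in the worst case, and in $n(\log n)^{O(1)}$ on average for a uniformly random partition. The ranking is a bijection onto an initial interval of the integers and needs no precomputation. Its order is not lexicographic.

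\section{Introduction}

To rank a finite set $\mathcal P$ of words is to compute a bijection from $\mathcal P$ onto $\{0,\dots,|\mathcal P|-1\}$. To unrank, or decode, is to compute the inverse. For words of length $n$, the classical methods of Cover [2] and Wilf [3] add up about $n$ long numbers, so their time is quadratic. Ryabko [1] lowered the time to $\Ot(1)$ per letter for permutations, for binary words of a given weight, and whenever the ratios of successive prefix counts are short, easily computed fractions. (Throughout, $\Ot$ hides a fixed power of $\log n$, and $\log=\log_2$.)

A basic family outside this class is that of set partitions. The partitions of $\{1,\dots,n\}$ into $k$ blocks are counted by the Stirling number $S(n,k)$, and all its partitions by the Bell number $B_n$. The ratios of these numbers have no known short form. The traditional ranking methods [3,4] use a table of $\Ot(n^3)$ bits and then spend $\Ot(n^2)$ operations on a word. For recent work on lexicographic unranking, see [5].

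The difficulty begins with counting. To our knowledge, the best previous bound for the single number $B_n$, or for $S(n,k)$ with $k$ near $n/2$, is $n^{2+o(1)}$; the algorithms are surveyed in [6]. Harvey [7] broke the corresponding barrier for Bernoulli numbers, and Johansson [8] has recently given subquadratic algorithms for Euler numbers and generalized Bernoulli numbers. Those numbers come from sums of powers with periodic weights. For set partitions the weights are factorials and binomial coefficients.

We obtain the following results.

\begin{itemize}
\item The numbers $S(n,k)$, $B_n$ and the Eulerian numbers can be computed in time $\Ot(n^{5/3})$. So can $\sum_k S(n,k)c_k$, for every fixed rational sequence $c_k$ satisfying a linear recurrence with polynomial coefficients (Theorem 1 and its Corollary).
\item The partitions whose number of blocks lies in a given interval can be ranked and unranked, in a non-lexicographic order, in time $\Ot(n^{5/6})$ per letter in the worst case. The average over uniformly random inputs is $\Ot(1)$ per letter (Theorems 2 and 3).
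\end{itemize}

These bounds include all computation, and the memory is $\Ot(n^{4/3})$ bits. We do not claim that the worst-case exponents are optimal.

For counting we follow Harvey in working modulo powers of small primes, truncating a binomial expansion and using multipoint evaluation. The new step, Claim 1 and its use in part 3, accommodates the factorial weights.

For ranking we work mostly with approximate counts. These were used by Immink [9] for enumerative coding with a loss of rate, and by Denise and Zimmermann [10] for random generation. The splitting of a set into pieces of sizes $2^\ell$ goes back to Elias [11], and Blume-Kohout, Croke and Gottesman [12] carry such pieces through Pascal's triangle. We add a rearrangement of the pieces which bounds the total precision needed for every word.

Part 2 explains the main idea. Counting, encoding and decoding are treated in parts 3, 4 and 5.

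\section{The Main Idea}

Time is measured in bit operations on a random access machine with logarithmic cost. We use the standard quasi-linear algorithms for integer arithmetic, Chinese remaindering and elementary functions, and for multiplication, series inversion and multipoint evaluation of polynomials over $\mathbb Z/M\mathbb Z$ [13,14].

The inclusion--exclusion formula for Stirling numbers can be written as
\begin{equation}\label{stir}
k!^2\,S(n,k)=\sum_{j=0}^{k} j^n\prod_{0\le i<j}(k-i)\prod_{j<i\le k}(-i).
\end{equation}
Without the factors $j^n$, the balanced arrangement of brackets used in [1], also called binary splitting, would evaluate this sum in quasi-linear time. With them, merely writing down the terms takes about $nk$ operations.

Let us compute the sum modulo $p^s$, where $p$ is a prime near $n^{1/3}$ and $s$ is near $n^{2/3}$. About $n^{1/3}$ such primes determine the answer. Cut the sum into groups of $p$ consecutive terms. Apart from a common factor, the group starting at $j=x$ contributes
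\[
H(x)=\sum_{a=0}^{p-1}(x+a)^nW_a(x),\qquad \deg W_a=O(p).
\]
As $x$ is a multiple of $p$, only the first $s$ coefficients of $H$ matter. Once they are known, one multipoint evaluation gives all the groups.

Adding $p$ series of length $s$ takes $ps\approx n$ operations modulo $p^s$, which is no better than summing (\ref{stir}) directly. The following observation reduces $ps$ to about $p^2+s$.

\medskip
{\bf Claim 1.} {\it Let $a\ne0$, let $\deg W\le\Delta$, and write $(x+a)^nW(x)=\sum_i y_ix^i$. There is a polynomial $\pi$ of degree at most $\Delta$ such that
\[
y_i\Big/\binom{n+\Delta}{i}=a^{-i}\pi(i),\qquad 0\le i\le n+\Delta .
\]}

Proof. Put $n'=n+\Delta$. By linearity it suffices to consider $(x+a)^{n'-t}$ with $0\le t\le\Delta$. In this case
\[
y_i\Big/\binom{n'}{i}=a^{n'-t-i}\,
\frac{(n'-i)(n'-i-1)\cdots(n'-i-t+1)}{n'(n'-1)\cdots(n'-t+1)} ,
\]
which has the required form. Claim 1 is proved.
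\medskip

For example, $(x+2)^3(x+3)$ has the coefficients $24,44,30,9,1$. Dividing them by $1,4,6,4,1$ gives $2^{-i}(24-2i)$. The identity itself belongs to Sylvester's theory of binary forms, see [15]. For us its value is that the divisors do not depend on $a$. One rescaling of the coefficients turns every summand of $H$ into a rational function of degree $O(p)$, and these can be added before anything is expanded to length $s$.

Fast counting alone does not give fast ranking, since a word involves $n$ different counts. We shall define a ranking whose $m$-th step reads only $O(b_m)$ leading digits of three counts, where $\sum_m b_m=O(n\log n)$ for every word. We can find $b$ leading digits either numerically in time $\Ot(b^2)$ or from the exact value in time $\Ot(n^{5/3})$. The inequality
\begin{equation}\label{mean}
\min(b^2,n^{5/3})\le b\,n^{5/6}
\end{equation}
then gives the exponent $11/6$.

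\section{Fast Counting}

Fix an integer $\delta\ge1$. Let $F(x)$ and $G(x)$ be square matrices over $\mathbb Z[x]$ of the same order. Suppose that this order and all degrees are at most $\delta$, and that the coefficients have $O(\log n)$ bits. For $0\le I<J=O(n)$ we compute
\begin{equation}\label{X}
X=\sum_{j=I}^{J-1}j^n\,G(J-1)\cdots G(j+1)\,F(j-1)\cdots F(I).
\end{equation}
This is the lower left block of $Z(J-1)\cdots Z(I)$, where
\[
Z(x)=\begin{pmatrix}F(x)&0\\ x^n\,\mathrm{Id}&G(x)\end{pmatrix}.
\]

The entries of $X$ have $O(n\log n)$ bits. Put $P=\lceil n^{1/3}\rceil$. By Chebyshev's estimates, the primes $P<p\le2P$ have product $2^{\Omega(P)}$. Hence we can choose $s=\Theta(n^{2/3}\log n)$ so that the residues of $X$ modulo their $s$-th powers determine $X$.

Fix one of these primes and put $\Delta=\delta p$. We may assume that $n$ is so large that $\Delta<s\le n$ and $n+\Delta<p^4$. The diagonal blocks of
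\[
\Pi(x)=Z(x+p-1)\cdots Z(x)
\]
have degree at most $\Delta$. Its lower left block is $H(x)=\sum_{a<p}(x+a)^nW_a(x)$, where
\[
W_a(x)=G(x+p-1)\cdots G(x+a+1)\,F(x+a-1)\cdots F(x)
\]
also has degree at most $\Delta$. Write $H(x)=\sum H_ix^i$ and $(x+a)^nW_a(x)=\sum y_{a,i}x^i$.

By Kummer's theorem, a prime power dividing $\binom{n+\Delta}{i}$ is at most $n+\Delta$. Thus the reduced fractions
\[
w_i=p^3\Big/\binom{n+\Delta}{i}
\]
have denominators prime to $p$. For $1\le a<p$ define
\begin{equation}\label{U}
U_a(z)=(1-z/a)^{\Delta+1}\sum_{i=0}^{\Delta}w_iy_{a,i}z^i \ \bmod z^{\Delta+1}.
\end{equation}

The method has four steps for each prime. The arithmetic is modulo $p^{s+3}$ in the first three and modulo $p^s$ in the last.

\begin{enumerate}
\item Compute all $W_a$ and the diagonal blocks of $\Pi$.
\item Compute all $U_a$. Add the fractions $U_a(z)/(1-z/a)^{\Delta+1}$ in pairs, then add the results in pairs, and so on.
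\item Expand the resulting fraction to $s$ terms. Multiply its $i$-th coefficient by $\binom{n+\Delta}{i}$ and divide the residue by $p^3$. This gives $H_i$ modulo $p^s$.
\item Evaluate $\Pi(x)\bmod x^s$ at the multiples of $p$ in $[I,J-p]$. Multiply these matrices in order, together with the fewer than $2p$ factors $Z(j)$ left over at the two ends.
\end{enumerate}

Finally, $X$ is recovered by Chinese remaindering.

\medskip
{\bf Theorem 1.} {\it Under the above assumptions on $F,G,I,J$:

i) the method computes the sum (\ref{X}) exactly;

ii) its time is $\Ot(n^{5/3})$ bit operations;

iii) its memory is $\Ot(n^{4/3})$ bits.}
\medskip

Proof. If $\deg\pi\le\Delta$, then $\sum_{i\ge0}\pi(i)(z/a)^i$ is a fraction with denominator $(1-z/a)^{\Delta+1}$ and numerator of degree at most $\Delta$. The first $\Delta+1$ terms of the series determine this numerator, as in (\ref{U}). Apply Claim 1 to each matrix entry, and note that the term $a=0$ of $H$ is divisible by $x^s$. We obtain
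\[
\sum_{i<s}w_iH_iz^i\equiv\sum_{a=1}^{p-1}\frac{U_a(z)}{(1-z/a)^{\Delta+1}}\pmod{z^s}.
\]
All rational coefficients here have denominators prime to $p$, and the polynomial denominators have constant term $1$. So the identity can be reduced modulo $p^{s+3}$. The multiplication in step 3 then gives $p^3H_i$ modulo $p^{s+3}$, and the division gives $H_i$ modulo $p^s$. The truncation in step 4 changes nothing modulo $p^s$, because the evaluation points are multiples of $p$. This proves i).

Let us count the modular operations for one prime. The products $F(x+a-1)\cdots F(x)$ follow one from another in $O(p)$ operations each, and so do the products of the $G$'s. Each $W_a$ needs one more multiplication. Thus step 1 takes $\Ot(p^2)$ operations.

The binomial coefficients $\binom ni$ and $\binom{n+\Delta}i$ for $i<s$ have $\Ot(s)$ bits. They, and the residues of the $w_i$, are found in $\Ot(s^2)$ bit operations in all. Each $U_a$ involves only the first $\Delta+1$ coefficients of $(x+a)^n$, so it takes $\Ot(p)$ operations. The final denominator in step 2 has degree less than $p(\Delta+1)$. Hence that step takes $\Ot(p^2)$ operations. Step 3 takes $\Ot(s+p^2)$, and step 4 takes $\Ot(s+n/p)$.

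Both $p^2$ and $n/p$ are $O(s)$, and a modular operation costs $\Ot(s)$ bit operations. Therefore one prime needs time and memory $\Ot(s^2)=\Ot(n^{4/3})$. There are at most $P$ primes, and they use the same working memory. The stored residues and the Chinese remaindering add $\Ot(n)$. Theorem 1 is proved.

\medskip
{\bf Corollary.} {\it Each of the following numbers can be computed in time $\Ot(n^{5/3})$ and memory $\Ot(n^{4/3})$, uniformly in $0\le k\le n$:

i) $S(n,k)$, and the number $A(n,k)$ of permutations of $n$ letters with $k$ descents;

ii) $\sum_{i\le k}S(n,i)$, and in particular $B_n$;

iii) $\sum_i S(n,i)c_i$, where $(c_i)$ is a fixed rational sequence satisfying a nontrivial linear recurrence with polynomial coefficients.}
\medskip

Proof. i) Formula (\ref{stir}) is the case $F=k-x$, $G=-x$, $I=0$, $J=k+1$. Next,
\[
A(n,k)=\sum_{j=0}^{k+1}(-1)^{k+1-j}\binom{n+1}{k+1-j}j^n ,
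\]
so the choice $F=k+1-x$, $G=k-n-x$, $I=0$, $J=k+2$ gives $X=(k+1)!\,A(n,k)$.

ii) Put $\tau_j=(-1)^{k-j}/(k-j)!$ and $\eta_j=\tau_j+\dots+\tau_k$. By (\ref{stir}) the required sum is $\sum_{j\le k}\eta_jj^n/j!$. We have $\eta_{j+1}=\eta_j-\tau_j$ and $\tau_{j+1}=(j-k)\tau_j$. Take
\[
F=\begin{pmatrix}1&-1\\0&x-k\end{pmatrix},\qquad G=x\,\mathrm{Id},\qquad I=0,\quad J=k+1.
\]
The first coordinate of $X(\eta_0,\tau_0)^T$ is $k!$ times the required sum. Binary splitting gives $\eta_0$ and $\tau_0$ in time $\Ot(n)$.

iii) Define $h_j$ by $\sum_{i\le n}c_i(w-1)^i/i!=\sum_jh_jw^j$. By (\ref{stir}) the required sum is $\sum_jh_jj^n$. We need a recurrence for $h_j$. The following way to obtain it is known from the programming-contest literature, where we recall it being credited to Baitian Li.

The series $\sum c_iu^i/i!$ is annihilated by a nonzero differential operator with polynomial coefficients [16]. Let the constant $\gamma$ bound its order and degrees. Applied to the truncation at degree $n$, this operator gives a polynomial of degree at most $n+\gamma$ which is divisible by $u^{n-\gamma}$. Put $u=w-1$ and compare the coefficients of $w^j$:
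\[
\sum_{|i|\le\gamma}q_i(j)h_{j+i}=\sum_{i=0}^{2\gamma}R_i\beta_{j-i},
\qquad \beta_j=[w^j](w-1)^{n-\gamma}.
\]
Here the $q_i$ are fixed polynomials, not all zero, and the $R_i$ do not depend on $j$. Also $(j+1)\beta_{j+1}=(j-n+\gamma)\beta_j$.

Let the vector $v_j$ consist of $h_j,\dots,h_{j-2\gamma}$ and the terms on the right of the equation which determines $h_{j+1}$. For all $j$ from some constant $I$ on, we have $g(j)v_{j+1}=F(j)v_j$. Here $F$ satisfies our assumptions, and $g$ is a fixed integer polynomial with $g(j)\ne0$. With $G(x)=g(x-1)\,\mathrm{Id}$ and $J=n+1$ this gives
\[
Xv_I=g(I)\cdots g(n-1)\sum_{j=I}^nj^nv_j .
\]
The $R_i$ and the first $O(1)$ numbers $h_j$, and hence $v_I$, are obtained from the recurrence for $(c_i)$ by binary splitting in time $\Ot(n)$. The Corollary is proved.

\section{Fast Ranking}

Let $n\ge2$, let $K\subseteq\{1,\dots,n\}$ be a nonempty interval, and let $\mathcal P$ be the set of partitions of $\{1,\dots,n\}$ whose number of blocks lies in $K$. Number the blocks in the order of their least elements. A partition is then the word $x_1\dots x_n$, where $x_m$ is the number of the block containing $m$.

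We first need approximate counts. They come from the usual saddle-point integral.

\medskip
{\bf Lemma.} {\it For $1\le k\le m\le n$ and $\log n\le b\le n$, the number $S(m,k)$ can be computed in floating-point form with relative error at most $2^{-b}$, in time $\Ot(b^2)$ and memory $\Ot(b)$.}
\medskip

Proof. We may assume that $q=m-k\ge1$. Put $f(z)=(e^z-1)/z=\int_0^1e^{uz}du$. For $\rho>0$, let $Y$ be a random variable with generating function $f(\rho z)/f(\rho)$. Let $\xi$ be the sum of $k$ independent copies of $Y$, and put $V=k\rho$. Then
\begin{equation}\label{prob}
S(m,k)=\frac{m!}{k!}\,f(\rho)^k\rho^{-q}\Pr(\xi=q).
\end{equation}

The variable $Y$ is Poisson with a random mean $\rho\omega$, where $\omega$ has density $e^{\rho u}/f(\rho)$ on $[0,1]$. Hence $\rho/2\le\mathbb EY\le\rho$. Since $\rho(1-\omega)$ is a standard exponential variable conditioned to be at most $\rho$,
\[
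\operatorname{Var}Y\le\rho+\min(2,\rho^2)\le3\rho .
\]
The mean $\mu=\mathbb E\xi=k(\rho/(1-e^{-\rho})-1)$ therefore increases with $\rho$, with derivative $k\operatorname{Var}Y/\rho\le3k$. By bisection we find a dyadic $\rho$ of $O(\log n)$ bits with $|\mu-q|\le1/4$. Then $3/4\le V\le2n$. We need three estimates.

First, for $|y|\le1$ the second derivative of $\ln\mathbb Ee^{y(\xi-\mu)}$ is at most $3k\rho e^y\le9V$. Chernoff's bound gives
\begin{equation}\label{tail}
\Pr(|\xi-\mu|\ge t)\le2\exp\bigl(-\min(t^2/(18V),\,t/2)\bigr).
\end{equation}

Second, $\Pr(\xi=q)=\Omega(n^{-2})$. Indeed, $\xi-q+1$ has mean at least $3/4$ and second moment $O(n)$. By the Cauchy--Schwarz inequality $\Pr(\xi\ge q)=\Omega(1/n)$, and likewise $\Pr(\xi\le q)=\Omega(1/n)$. By (\ref{tail}), values above a suitable multiple of $n$ can be ignored. So some value at least $q$ and some value at most $q$ each have probability $\Omega(n^{-2})$. The distribution of $\xi$ is a convolution of log-concave distributions and is thus unimodal. The estimate follows.

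Third, let $\varphi(\theta)=(f(\rho e^{i\theta})/f(\rho))^k$. We have $|f(\rho e^{i\theta})|\le f(\rho\cos\theta)$. The function $\ln f$ increases on the real line, with derivative at least $1/2$ on $[0,\infty)$. Hence, for $|\theta|\le\pi$,
\begin{equation}\label{char}
|\varphi(\theta)|\le\exp\bigl(-\tfrac V2\min(1,1-\cos\theta)\bigr)\le\exp(-V\theta^2/20).
\end{equation}

Take $B=b+C\log n$ and $M=\lceil C(\sqrt{VB}+B)\rceil$ with a large constant $C$. Let $\theta$ run over the multiples of $2\pi/M$ in $(-\pi,\pi]$. By (\ref{tail}),
\[
\frac1M\sum_\theta\varphi(\theta)e^{-iq\theta}=\Pr(\xi\equiv q \bmod M)=\Pr(\xi=q)+O(2^{-B}).
\]
By (\ref{char}) the terms with $\theta^2>20B/V$ may be dropped. The number of remaining terms is at most $\min(M,\,1+M\sqrt{20B/V})=O(B)$. Each is computed to $B$ bits in time $\Ot(B)$ by raising
\[
f(\rho e^{i\theta})/f(\rho)=e^{-i\theta}\bigl(e^{\rho(e^{i\theta}-1)}-e^{-\rho}\bigr)/(1-e^{-\rho})
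\]
to the power $k$. Here $O(\log n)$ guard bits suffice, since $3/(4n)\le\rho\le2n$. By the second estimate, this gives $\Pr(\xi=q)$ with the required relative accuracy.

The factorials in (\ref{prob}) are found in the same way. For a Poisson variable $\xi$ of mean $m$ we have $1/m!=e^mm^{-m}\Pr(\xi=m)$, and the three estimates hold with $V=q=m$. The other factors are elementary functions. The Lemma is proved.
\medskip

We now represent $\mathcal P$ by the paths of a graph. It has a node $(m,k)$ for all $1\le k\le m\le n$. If $k<m$, there are $k$ parallel edges from $(m,k)$ to $(m-1,k)$, one for each old block which $m$ can join. If $k>1$, there is a further edge to $(m-1,k-1)$, for the case where $m$ opens a new block. Above the nodes $(n,k)$, $k\in K$, we put a balanced binary tree having them as its leaves, in order.

The words of $\mathcal P$ correspond to the paths from the root to $(1,1)$, and conversion in either direction takes time $\Ot(n)$. Every node has at most $n$ outgoing edges and at most two distinct children. Let $N(v)$ be the number of paths from $v$ to $(1,1)$. It equals $S(m,k)$ at $(m,k)$. At an inner node of the tree it is a sum of consecutive numbers $S(n,k)$.

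By the Lemma and the Corollary, $N(v)$ can be found with relative error $2^{-b}$, $b\ge\log n$, in time
\begin{equation}\label{cost}
\Ot(\min(b^2,n^{5/3}))\ \text{ at }(m,k),\qquad
\Ot(\min(nb^2,n^{5/3}))\ \text{ in the tree.}
\end{equation}
Fix a deterministic procedure of this kind. A rough approximation gives an integer $L$ with $N(v)\le2^L\le8N(v)$. For each $\ell\ge0$, the choice $b=\max(\lceil\log n\rceil,L-\ell+2)$ then gives a number $y_\ell(v)$ within $1/4$ of $N(v)/2^\ell$. For given $n$ this number depends only on $v$ and $\ell$, so the encoder and the decoder agree on it.

Omitting $v$, define
\[
T_0=N,\qquad T_\ell=2^\ell\max(0,\lfloor y_\ell-3/2\rfloor)\quad(\ell\ge1).
\]
When $T_0$ is needed, it is obtained by rounding $y_0$. Clearly
\begin{equation}\label{T}
0\le N-T_\ell<3\cdot2^\ell,\qquad\text{and}\quad N-T_\ell\ge2^\ell\ \text{ if }\ell\ge1,\ T_\ell>0 .
\end{equation}
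The integer $a_\ell=(T_\ell-T_{\ell+1})/2^\ell$ is thus less than $6$. It is nonnegative: this is obvious if $T_{\ell+1}=0$, and otherwise (\ref{T}) gives $a_\ell>2-3$.

So $[0,N)$ is divided into the {\it layers} $[T_{\ell+1},T_\ell)$, and layer $\ell$ consists of $a_\ell\le5$ pieces of length $2^\ell$. By (\ref{T}),
\begin{equation}\label{layer}
2^\ell\le N-r<6\cdot2^\ell\qquad\text{for every integer $r$ in layer $\ell$.}
\end{equation}
Let $\lambda=\lambda(v)$ be the largest $\ell$ with $T_\ell>0$. Layer $\lambda$ contains $[0,2^\lambda)$, and $2^\lambda\le N<6\cdot2^\lambda$. In particular $\lambda$ is found by trying $O(1)$ values near $L$.

The encoder starts at $(1,1)$ with the rank $0$ and follows the path up to the root. Let the edges of a node $v$ lead to $u_1,\dots,u_D$, and put $T'_\ell=\sum_tT_\ell(u_t)$. Suppose that the path uses edge $t$, and that its part below $u=u_t$ has received the rank $r$. The rank at $v$ is obtained by three operations.

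{\it Merging.} If $r$ is in layer $\ell$ of $u$, put
\begin{equation}\label{merge}
r'=T'_{\ell+1}+2^\ell\sum_{t'<t}a_\ell(u_{t'})+\bigl(r-T_{\ell+1}(u)\bigr).
\end{equation}
This lays out the pieces of all the children in order of decreasing length.

{\it Exchange.} Write the numbers below $2^\lambda$ as words of $\lambda=\lambda(v)$ bits, most significant bit first. Apply to $r'$ the involution which, for all $0\le j\le\lambda-4$, $0\le i<a_j(v)$ and $0\le z<2^j$, exchanges
\begin{equation}\label{swap}
T_{j+1}(v)+2^ji+z\quad\longleftrightarrow\quad 1^{\lambda-j-4}\,0\,\langle i\rangle_3\,\langle z\rangle_j
\end{equation}
and fixes all other numbers. Here $\langle z\rangle_j$ is $z$ written with $j$ bits.

{\it Counter step.} If the result is below $2^\lambda$, replace $1^c0w$ by $0^c1w$, or $1^\lambda$ by $0^\lambda$. Otherwise leave it unchanged.

The outcome $r''$ is the rank at $v$, and the rank at the root is the code of the word. All changes are made in place in one binary register.

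For an example, take $v=(6,3)$. Three edges lead to $(5,3)$ and one to $(5,2)$, and $90=3\cdot25+15$. If the $y_\ell$ are exact, the boundaries are
\[
\begin{array}{c|ccccccc}
\ell&0&1&2&3&4&5&6\\ \hline
T_\ell(5,3)&25&22&16&8&0&0&0\\
T_\ell(5,2)&15&12&8&0&0&0&0\\
T'_\ell&90&78&56&24&0&0&0\\
T_\ell(6,3)&90&86&84&72&64&32&0
\end{array}
\]
Let $t=3$ and $r=23$, so that $\ell=0$. Merging gives $r'=78+(3+3)+1=85$, which lies in layer $1$ of $v$. Since $\lambda=5$, the exchange gives $00001$, and the counter step gives $10001$. Thus $r''=17$.

\medskip
{\bf Theorem 2.} {\it For every $n\ge2$ and every nonempty interval $K\subseteq\{1,\dots,n\}$, the encoder has the following properties:

i) it is a bijection from $\mathcal P$ onto $\{0,\dots,|\mathcal P|-1\}$;

ii) its time per letter, with no precomputation, is $\Ot(n^{5/6})$ for every word, and $\Ot(1)$ on average for a uniformly random word of $\mathcal P$;

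iii) its memory is $\Ot(n^{4/3})$ bits.}
\medskip

Proof. Merging maps the pairs $(t,r)$ with $r$ in layer $\ell$ of $u_t$ bijectively onto $[T'_{\ell+1},T'_\ell)$, and $T'_0=N(v)$. The left sides of (\ref{swap}) are distinct and lie in $[2^\lambda,N(v))$. The right sides are below $2^\lambda$, and they are distinct because the initial run of ones determines $j$. So the exchange is a well-defined permutation. The counter step adds $1$ modulo $2^\lambda$ to the reversed word, so it too is a permutation. Now i) follows by induction on the nodes.

Let $\ell'$ be the layer of $v$ containing $r'$. Since $T'_{\ell+1}\le r'<T'_\ell$, inequalities (\ref{T}) for the children give $2^\ell\le N(v)-r'<6n\cdot2^\ell$. Comparing this with (\ref{layer}), and using (\ref{merge}), we get
\begin{equation}\label{close}
|\ell-\ell'|\le\log(6n),\qquad r'\equiv r\pmod{2^\ell}.
\end{equation}

Define the {\it depth} $d$ of the step to be $\lambda-\ell'$ if $r'\ge2^\lambda$, and the number of leading ones in the $\lambda$-bit word $r'$ otherwise. Put $b=d+\lceil\log(6n)\rceil+4$. In both cases (\ref{close}) gives $\ell\ge\lambda-b$. All ranks involved are below $2^{\lambda+3}$, and the three operations change only bits in positions $\lambda-b$ and higher.

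A layer is found without knowing $b$ in advance. The test $r<T_j$ is monotone in $j$ and reads only the bits of $r$ in positions $j$ and higher. We move $j$ down from $\lambda+3$ by doubling distances, not going below $0$, and then bisect. This takes $O(\log n)$ tests, all with $j\ge\lambda-O(b)$. The counts of $v$ and its children are therefore needed only to $O(b)$ bits, and the time of the step is bounded by (\ref{cost}).

To bound the sum of the depths we adapt the usual amortized analysis of a binary counter. Let $\nu(z)$ be the number of ones in the binary notation of $z$. For $r$ in layer $j$ of a node $v$, put
\[
\Phi_v(r)=\lambda(v)-j+2\nu(r\bmod2^j)\ \ge0 .
\]
From (\ref{close}) we have
\begin{equation}\label{up}
\Phi_v(r')\le\Phi_u(r)+\lambda(v)-\lambda(u)+3\log(6n).
\end{equation}
We claim that
\begin{equation}\label{down}
\Phi_v(r'')\le\Phi_v(r')-d+8 .
\end{equation}
There are four cases.
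\begin{enumerate}
\item $r'\ge2^\lambda$ and $d\le3$. Then $r''=r'$.
\item $r'\ge2^\lambda$ and $d\ge4$. Then $r'$ is a left side of (\ref{swap}), and $\Phi_v(r')=d+2\nu(z)$. We have $r''=0^{d-4}1\langle i\rangle_3\langle z\rangle_j$, so $\Phi_v(r'')\le8+2\nu(z)$.
\item $r'$ is a right side of (\ref{swap}). Then $\Phi_v(r')\ge2d+2\nu(z)$. The number $r''$ is in layer $\lambda-d-4$, and $\Phi_v(r'')=d+4+2\nu(z)$.
\item $r'<2^\lambda$ is fixed by the exchange. The counter step removes $d$ ones and adds at most one, so $\Phi_v(r'')\le\Phi_v(r')-2d+2$.
\end{enumerate}
This proves (\ref{down}).

Add (\ref{up}) and (\ref{down}) along the path, which has $n+O(\log n)$ edges. At $(1,1)$ both $\Phi$ and $\lambda$ vanish. At the root $\Phi\ge0$ and $\lambda\le\log|\mathcal P|\le n\log n$. Hence, for every word,
\[
\sum d=O(n\log n),\qquad\sum b=O(n\log n).
\]
By (\ref{cost}) and (\ref{mean}), the steps at the nodes $(m,k)$ take time $\Ot(n^{11/6})$ together. The $O(\log n)$ steps in the tree take $\Ot(n^{5/3})$. This is the worst-case bound.

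Now let the word be uniformly random. Given that its path passes through $v$, the part below $v$ is uniform, so $r'$ is uniform on $[0,N(v))$. At most $2^{\lambda-t}$ words of $\lambda$ bits begin with $t$ ones. By (\ref{layer}), at most $6\cdot2^{\lambda-t}$ numbers lie in the layers $\lambda-t$ and lower. Thus $\Pr(d\ge t)\le7\cdot2^{-t}$, and the conditional mean of $b^2$ is $O(\log^2n)$. By (\ref{cost}) the mean total time is $\Ot(n)$, which completes ii).

The path and the register occupy $\Ot(n)$ bits. The counts are computed one at a time in $\Ot(n^{4/3})$ bits. This gives iii). Theorem 2 is proved.

\section{Fast Decoding}

The decoder receives an integer in $[0,|\mathcal P|)$ and moves from the root down to $(1,1)$. At a node $v$, holding the rank $r''$, it computes $\lambda=\lambda(v)$ and undoes the three operations.

If $r''<2^\lambda$, it first replaces $0^c1w$ by $1^c0w$, or $0^\lambda$ by $1^\lambda$. It then checks whether the result is a right side of (\ref{swap}). The only candidate is $j=\lambda-c-4$, so this needs $a_j(v)$ and three more bits. If instead $r''\ge2^\lambda$, it finds the layer of $r''$, which shows whether $r''$ is a left side of (\ref{swap}). In either case it applies the exchange and obtains $r'$.

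Next it finds, by doubling and bisection, the $\ell$ with $T'_{\ell+1}\le r'<T'_\ell$. The edge $t$ is determined by
\[
\sum_{t'<t}a_\ell(u_{t'})\le\bigl\lfloor(r'-T'_{\ell+1})/2^\ell\bigr\rfloor<\sum_{t'\le t}a_\ell(u_{t'}).
\]
Parallel edges have equal $a_\ell$, so finding $t$ takes one division of $O(\log n)$-bit numbers. Finally the decoder solves (\ref{merge}) for $r$ and moves to $u_t$.

In the example of part 4, the rank $17=10001_2$ becomes $00001$. Here $c=0$, $j=1$, $i=0<a_1(v)$ and $z=1$, so $r'=84+1=85$. Since $78\le85<90$, we have $\ell=0$. The equality $85-78=3+3+1$ gives $t=3$ and $r=22+1=23$.

\medskip
{\bf Theorem 3.} {\it For every $n\ge2$ and every nonempty interval $K\subseteq\{1,\dots,n\}$, the decoder has the following properties:

i) it is the inverse of the encoder;

ii) its time per letter, with no precomputation, is $\Ot(n^{5/6})$ for every rank in $[0,|\mathcal P|)$, and $\Ot(1)$ on average for a uniformly random rank;

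iii) its memory is $\Ot(n^{4/3})$ bits.}
\medskip

Proof. The decoder uses the same numbers $T_\ell$ as the encoder and inverts each of its operations. This gives i).

Consider one step, and let $d$ and $b$ belong to the corresponding step of the encoder. In cases 1 and 3 of the proof of (\ref{down}), $r''$ is at least $2^\lambda$ and lies in layer $\lambda-d$ or $\lambda-d-4$, respectively. In cases 2 and 4, $r''$ is below $2^\lambda$ and begins with exactly $d-4$ or $d$ zeros, respectively. Moreover $\ell\ge\lambda-b$. Hence every search and every change stays within the $O(b)$ leading positions, and the step takes the time (\ref{cost}).

The bounds on $\sum b$ and on the mean of $b^2$ were established in the proof of Theorem 2, and a uniform rank corresponds to a uniform word. This gives ii). The memory is used as in the encoder. Theorem 3 is proved.
\medskip

The same bounds hold for surjections from $\{1,\dots,n\}$ onto $\{1,\dots,k\}$. A surjection is a partition into $k$ blocks together with a permutation of the $k$ labels. If their ranks are $r$ and $r_0$, we give it the rank $k!\,r+r_0$. The permutation is encoded and decoded in time $\Ot(n)$, as in [1].

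\begin{center}
{\Large\bf References}
\end{center}

\begin{enumerate}
\item {\it Ryabko B.} Fast enumeration of combinatorial objects. arXiv:cs/0601069, 2006.

\item {\it Cover T.M.} Enumerative source encoding. IEEE Trans. Inform. Theory, v.~19, pp.~73--77, 1973.

\item {\it Wilf H.S.} A unified setting for sequencing, ranking, and selection algorithms for combinatorial objects. Adv. Math., v.~24, pp.~281--291, 1977.

\item {\it Williamson S.G.} Ranking algorithms for lists of partitions. SIAM J. Comput., v.~5, pp.~602--617, 1976.

\item {\it Curiel A., Genitrini A.} Lexicographic unranking algorithms for the Twelvefold Way. AofA 2024, LIPIcs, v.~302, pp.~17:1--17:14, 2024.

\item {\it Johansson F.} Computing Bell numbers (2015); Computing classical combinatorial numbers (2021). Notes at fredrikj.net/blog.

\item {\it Harvey D.} A subquadratic algorithm for computing the $n$-th Bernoulli number. Math. Comp., v.~83, 2014; arXiv:1209.0533.

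\item {\it Johansson F.} Computing infinite sums of holonomic functions. arXiv:2611.38074, 2026.

\item {\it Immink K.A.S.} A practical method for approaching the channel capacity of constrained channels. IEEE Trans. Inform. Theory, v.~43, pp.~1389--1399, 1997.

\item {\it Denise A., Zimmermann P.} Uniform random generation of decomposable structures using floating-point arithmetic. Theoret. Comput. Sci., v.~218, pp.~233--248, 1999.

\item {\it Elias P.} The efficient construction of an unbiased random sequence. Ann. Math. Statist., v.~43, pp.~865--870, 1972.

\item {\it Blume-Kohout R., Croke S., Gottesman D.} Streaming universal distortion-free entanglement concentration. arXiv:0910.5952, 2009.

\item {\it von zur Gathen J., Gerhard J.} Modern Computer Algebra, 3rd ed. Cambridge University Press, 2013.

\item {\it Brent R.P., Zimmermann P.} Modern Computer Arithmetic. Cambridge University Press, 2010.

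\item {\it Iarrobino A., Kanev V.} Power Sums, Gorenstein Algebras, and Determinantal Loci. Lecture Notes in Math., v.~1721, Springer, 1999.

\item {\it Stanley R.P.} Differentiably finite power series. European J. Combin., v.~1, pp.~175--188, 1980.
\end{enumerate}

\end{document}
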